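# Sparse Universal Supports for Linear System Realization: Connection Counts and Dale's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many connections a fixed wiring diagram on $n$ states needs in order to realize *every* strictly proper controller of order $n$ with $m$ inputs and $q$ outputs. A dimension count shows that $(m+q+1)n$ connections are needed even to realize almost every controller. We construct an explicit support that realizes all of them, over the real or complex numbers, with at most $(m+q+2)^2$ further connections. We then prescribe the signs of the weights as well. For $n>4(m+q+1)$, one signed support with $(m+q+1)n+O((m+q)^2)$ connections and a single inhibitory state realizes every real controller of order $n$ that has any minimal realization obeying Dale's law with excitatory inputs. We characterize these controllers. Finally, for fixed $m,q\ge2$, we show that two other requirements raise the number of connections per state, and we determine the increase.

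## I. Introduction

A canonical microcircuit is a wiring diagram that serves many tasks, with only its synaptic weights changing. Du and Li [1], [2] gave this idea a linear model. They call a support *generically realizing* if it realizes nearly all controllers, and they test this property with Gröbner bases. They also observe that some supports realize their whole modal family of controllers, with no exceptions [1, Sec. V-C].

This suggests a quantitative question: how many additional connections does it take to pass from nearly all controllers to all controllers? The question matters because designed controllers are often not generic. They have repeated poles, delays or decoupled channels.

Put $k=m+q+1$. With one input or one output, a companion form realizes everything with $kn$ connections, which is optimal. For $m,q\ge2$, the wiring of the classical canonical forms depends on the controllability indices [3], and no continuous canonical form exists [4]. To our knowledge, the sparsest single supports known to cover all systems keep $B$ and $C$ dense and simplify $A$. Examples are the Jordan form over $\mathbb C$ and the tridiagonal forms of McKelvey and Helmersson [5] over $\mathbb R$. Any such support has at least $(k+1)n-1$ connections (Theorem 3). Spectrally arbitrary patterns [6], [7] pose a related extremal problem in which only the characteristic polynomial is prescribed.

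Neural circuits also obey Dale's law: all connections leaving a neuron have the same sign. Standard ways to enforce sign constraints add inhibitory interneurons [8] or subtract one positive filter from another [9]. Both generally add states. Here no state is added, and neither the wiring nor the signs depend on the controller.

*Contributions:*

1. We give a support with at most $kn+(k+1)^2$ connections that realizes every controller of order $n$ (Theorem 1). The excess over the lower bound $kn$ drops from linear in $n$ to a constant.
2. For $n>4k$, we characterize the real controllers that have a minimal realization obeying Dale's law with excitatory inputs. We realize all of them on one signed support with at most $kn+16k^2$ connections and one inhibitory state (Theorem 2).
3. For fixed $m,q\ge2$, we show that universal feedforward wiring over $\mathbb C$ costs asymptotically $k+1$ connections per state. First-order tunability at every controller costs asymptotically $k+\min(m,q)$ per state (Theorems 3 and 4).

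Several classical ideas enter the proofs. Our polynomial coordinates describe sections of the Martin–Hermann bundle [10]. Lemma 2 uses rational Krylov vectors [11], Lemma 3 is Serre's general position argument (see [12]), and Lemma 4 is a property of minimal bases [13]. The last step of Theorem 2 offsets strong excitation by strong inhibition, in the spirit of [8], [14].

Section II states the problems. Sections III–V treat the three contributions in order, Section VI works an example, and Section VII concludes.

**Notation:** $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $k=m+q+1$ throughout. $\mathbb F[s]_{\le d}$ is the space of polynomials of degree at most $d$. Matrix inequalities are entrywise. For a space $E$ of row vectors, $EA=\{xA: x\in E\}$.

## II. Problem setup

A *controller of order $n$* is a transfer function
$$\mathbf K=C(sI-A)^{-1}B,\qquad A\in\mathbb F^{n\times n},\ B\in\mathbb F^{n\times m},\ C\in\mathbb F^{q\times n},$$
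where $(A,B,C)$ is controllable and observable. Repeated poles are allowed. The realizations of $\mathbf K$ over $\mathbb F$ with $n$ states are exactly the triples
$$(TAT^{-1},\,TB,\,CT^{-1}),\qquad T\in GL_n(\mathbb F).\tag{1}$$
We omit the feedthrough term, since it is the same in every realization.

**Definition 1.** A *support* $\mathcal S=(\mathcal A,\mathcal B,\mathcal C)$ is a triple of zero-one matrices of the sizes of $A,B,C$. Its ones are its *connections*, and $|\mathcal S|$ is their number. As in [1], a triple *satisfies* $\mathcal S$ if it vanishes wherever $\mathcal S$ does, so a connection may have weight zero. The support is *universal* if every controller of order $n$ has a realization over $\mathbb F$ that satisfies it.

**Definition 2.** A state of a real realization is *excitatory* if its column of $\binom AC$ is nonnegative, and *inhibitory* if that column is nonpositive. The realization *obeys Dale's law* if $B\ge0$ and every state is of one of these types.

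**Problem 1.** How small can a universal support be?

**Problem 2.** Which controllers have a minimal realization obeying Dale's law? How small can a support with fixed signs be if it realizes all of them?

The benchmark for both problems is the usual count modulo diagonal scaling; compare [6], [15].

**Proposition 1.** *If every triple in some nonempty open set is similar to a triple satisfying $\mathcal S$, then $|\mathcal S|\ge kn$.*

*Proof.* Scaling the rows of $T$ in (1) preserves zeros, so we may assume that each row of $T$ has an entry equal to $1$. The open set is then covered by finitely many smooth images of manifolds of dimension $n^2-n+|\mathcal S|$. This dimension must be at least $n^2+n(m+q)$. ∎

## III. A sparse universal support

### A. Core–chain supports

**Definition 3.** Let $\kappa\ge k$. If $n\le\kappa$, then $\mathcal S_\kappa$ is the full support. Otherwise, call states $1,\dots,\kappa$ the *core* and the other states the *chain*. States $2,\dots,m$ are *hubs*, and states $m+1,\dots,k$ are *collectors*. The connections of $\mathcal S_\kappa$ are:

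1. inputs to core, core to core, core to outputs, and core to state $\kappa+1$;
2. state $i$ to state $i+1$, for $\kappa<i<n$;
3. every hub to every chain state;
4. every chain state to every collector.

Item 1 gives $\kappa^2+k\kappa$ connections. Items 2–4 give at most $1+(m-1)+(q+1)=k$ per chain state. Hence
$$|\mathcal S_\kappa|\le kn+\kappa^2,$$
and this also holds when $n\le\kappa$.

**Theorem 1.** *For all $n,m,q\ge1$, the support $\mathcal S_{k+1}$ is universal over $\mathbb R$ and over $\mathbb C$. Thus the least size of a universal support lies between $kn$ and $kn+(k+1)^2$.*

We first translate the theorem into linear algebra. Fix a minimal triple $(A,B,C)$. Let $X=\mathbb F^{1\times n}$, and let $Y\subseteq X$ be the row space of $C$. Choosing $T$ in (1) means choosing a basis of $X$, namely the rows of $T$. For a basis vector $x$, the corresponding row of the new $A$ lists the coordinates of $xA$, and the corresponding row of the new $B$ is $xB$. The new $C$ lists the coordinates of the rows of $C$.

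**Definition 4.** For a subspace $F\subseteq X$, put $F^-=\{f\in F: fA\in F\}$. A *splitting* consists of subspaces $H\subseteq F$ and rows $w_0,\dots,w_N$, with $N\ge1$, such that:

- (S1) $w_0,\dots,w_{N-1}$ is a basis of a complement $W$ of $F$, and $F$ contains $Y$ and $w_N$;
- (S2) $H\subseteq F^-$, $\dim H\le m-1$, and $\dim F/F^-\le q+1$;
- (S3) $w_iB=0$ and $w_iA-w_{i+1}\in H$ for $0\le i<N$.

An *adapted basis* starts with a basis $(h_l)$ of $H$. It extends this by rows $(f_j)$ to a basis of $F^-$, then by rows $(z_l)$ to a basis of $F$, and finally by $w_0,\dots,w_{N-1}$.

**Lemma 1.** *Let $\kappa\ge\max(k,\dim F)$. The realization in an adapted basis satisfies $\mathcal S_\kappa$ after a permutation of the states. If $f_1$ exists, it can be made state $1$.*

*Proof.* Assume $n>\kappa$. Take the basis of $F$ as the core, the $h_l$ as hubs, the $z_l$ as collectors, and $w_{N-1},\dots,w_0$ as the chain. By (S1)–(S3), only connections of the four listed kinds occur. This remains true when the first $\kappa-\dim F$ chain states are moved into the core. Since $\kappa\ge k$, we can then label further core states, other than $f_1$, until there are $m-1$ hubs and $q+1$ collectors. ∎

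### B. Polynomial coordinates

We use the controller form in the following version.

**Proposition 2** ([3]). *If $(A,B)$ is controllable, there are rows $t_i$ and integers $\nu_i\ge1$, for $1\le i\le\operatorname{rank}B$, such that the rows $t_iA^j$ with $0\le j<\nu_i$ form a basis of $X$, and $t_iA^jB=0$ for $j<\nu_i-1$.*

**Definition 5.** A *window* consists of rows $t_1,\dots,t_r$, with $1\le r\le m$, and integers $d_i\ge0$, such that the rows $t_iA^j$ with $0\le j\le d_i$ are independent. Put $d=\sum_i d_i$ and
$$P_j=\{p\in\mathbb F[s]^{1\times r}:\deg p_i\le d_i+j\text{ for all }i\},\qquad j\ge-1.$$
We identify $p\in P_0$ with $\sum_i t_ip_i(A)\in X$. Then $pA=sp$ for $p\in P_{-1}$.

For $p\in P_j$, let $p(\infty)$ be the row whose $i$-th entry is the coefficient of $s^{d_i+j}$ in $p_i$.

**Definition 6.** A subspace $L\subseteq P_j$ *generates* if the values $p(\lambda)$, $p\in L$, span $\mathbb C^{1\times r}$ for every $\lambda\in\mathbb C\cup\{\infty\}$. A tuple $h_l\in P_{j_l}$, $1\le l\le r-1$, is *regular* if its values are independent at every such $\lambda$.

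The key lemma finds a generating space whose dimension does not grow with the size of the window, and which $A$ maps into itself modulo the outputs.

**Lemma 2.** *Suppose $P_0$ has codimension $c$ in $X$. There is a subspace $E\subseteq X$ such that*
$$\dim E\le c+r+1,\qquad EA\subseteq E+Y,\qquad E+P_0=X,$$
*and $E\cap P_0$ generates.*

*Proof.* Let $\mathcal V$ be the set of columns $v\in\mathbb C^n$ for which there are $\lambda\in\mathbb C\cup\{\infty\}$ and $\eta\in\mathbb C^r$ with
$$pv=p(\lambda)\eta\quad\text{for all }p\in P_0.$$
Such a $v$ is specified by $\lambda$, $\eta$, and its $c$ values on a basis of a complement of $P_0$. Hence the Zariski closure of $\mathcal V$ is a cone of dimension at most $c+r+1$.

Consider rows $f=\xi C(\mu I-A)^{-1}$, with $\xi\in\mathbb F^{1\times q}$ and $\mu\in\mathbb F$ not an eigenvalue of $A$. For $v\ne0$, observability shows that $fv$ is a nonzero rational function of $(\xi,\mu)$. Given a closed cone of positive dimension, choose a nonzero point on each irreducible component, and then an $f$ that vanishes at none of these points. Intersecting the cone with $\{v:fv=0\}$ lowers its dimension.

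Starting from the closure of $\mathcal V$, at most $c+r+1$ such steps leave only the origin. Let $E$ be the span of the rows used. Since $fA=\mu f-\xi C$, we have $EA\subseteq E+Y$.

Every $v$ that annihilates $P_0$ lies in $\mathcal V$, so $E+P_0=X$. Suppose that $E\cap P_0$ does not generate. Then some functional $p\mapsto p(\lambda)\eta$ with $\eta\ne0$ vanishes on $E\cap P_0$. This functional is nonzero on $P_0$, and it extends to a functional on $X$ that vanishes on $E$. The extension is a nonzero $v\in\mathcal V$ with $Ev=0$, a contradiction. ∎

**Lemma 3.** *If $L_l\subseteq P_{j_l}$ generates for $1\le l\le r-1$, there is a regular tuple with $h_l\in L_l$.*

*Proof.* For $r=1$ the tuple is empty. Otherwise, fix $\lambda$. Evaluation at $\lambda$ maps the product of the complex spans of the $L_l$ linearly onto the $(r-1)\times r$ matrices. The matrices of deficient rank have codimension $2$. As $\lambda$ ranges over a curve, the tuples that are not regular therefore lie in a proper variety. This variety cannot contain all points defined over $\mathbb F$. ∎

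For a regular tuple, define the polynomial
$$\Delta(p)=\det(p;h_1;\dots;h_{r-1}),$$
where the arguments are the rows of the matrix.

**Lemma 4.** *Let $h_l\in P_{j_l}$ be regular, and let $j\ge-1$.*

1. *If $p\in P_j$ and $\Delta(p)=0$, then $p=\sum_l\alpha_lh_l$ with polynomials $\alpha_l$ of degree at most $j-j_l$.*
2. *If all $j_l=0$, then $\Delta$ maps $P_j$ onto $\mathbb F[s]_{\le d+j}$, and its kernel has the basis $\{s^ih_l:0\le i\le j\}$.*

*Proof.* 1) The $h_l$ are independent over $\mathbb F(s)$, so rational coefficients $\alpha_l$ exist. If some $\alpha_l$ had a pole at $\lambda\in\mathbb C$, the terms of highest pole order would give a dependence among the $h_l(\lambda)$. Let $\delta=\max_l(\deg\alpha_l+j_l)$. If $\delta>j$, the coefficients of $s^{d_i+\delta}$ would give a dependence among the $h_l(\infty)$.

2) Expanding the determinant gives the degree bound, and part 1 gives the kernel. The image has dimension $d+r(j+1)-(r-1)(j+1)=d+j+1$. ∎

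In the setting of part 2, $\Delta:P_{-1}\to\mathbb F[s]_{\le d-1}$ is a bijection. We write $\Delta^{-1}$ for its inverse.

**Lemma 5.** *Let $\Lambda\subseteq\mathbb F[s]_{\le D}$ have dimension $e$. There is a monic $\omega$ of degree $e$, with all roots in $[-1,0]$, such that $\omega,s\omega,\dots,s^{D-e}\omega$ is a basis of a complement of $\Lambda$.*

*Proof.* Evaluations at points of $[-1,0]$ span the dual of $\Lambda$. Choose $e$ points that give a basis, and take them as the roots of $\omega$. No nonzero multiple of $\omega$ lies in $\Lambda$, and the dimensions add up. ∎

### C. Construction of the realization

*Proof of Theorem 1.* We may assume $n>k+1$. Take the window of Proposition 2, with $d_i=\nu_i-1$. Then $P_0=X$ and $P_{-1}B=0$.

Lemma 2 gives $E$ with $\dim E\le m+1$, and Lemma 3 gives a regular tuple in $E$. Its span $H$ is the kernel of $\Delta$ on $X$. Put $G=E+Y$, so that $\dim G\le k$.

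Apply Lemma 5 to $\Lambda=\Delta(G)\subseteq\mathbb F[s]_{\le d}$, and put $N=d-e$. Since $H\subseteq G$, the map $\Delta$ induces an isomorphism
$$X/G\cong\mathbb F[s]_{\le d}/\Lambda.$$
In particular $N+1=n-\dim G\ge2$. Define
$$w_i=\Delta^{-1}(s^i\omega)\quad(0\le i<N),\qquad w_N=w_{N-1}A,\qquad F=G+\mathbb Fw_N.$$

Then $\Delta(w_i)=s^i\omega$ for $0\le i\le N$. So these rows form a basis of a complement of $G$, and (S1) holds. We have $H\subseteq E\subseteq F^-$ and $\dim F/E\le q+1$, which gives (S2). For $i<N$, the row $w_i$ lies in $P_{-1}$, so $w_iB=0$ and $\Delta(w_iA-w_{i+1})=0$. This is (S3).

Since $\dim F\le k+1$, Lemma 1 applies. The lower bound is Proposition 1. ∎

**Remark:** The weights in item 2 of Definition 3 all equal $1$ in this construction. Thus one affine family with $(m+q)n+O(k^2)$ free entries contains a minimal realization of every controller of order $n$. This is consistent with [4], because we do not select the realization continuously.

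## IV. Universal realization under Dale's law

In this section $\mathbb F=\mathbb R$.

### A. Pointed controllers

**Definition 7.** A controller is *pointed* if no nontrivial combination of its nonzero columns with nonnegative constant coefficients vanishes identically, and the same holds for its nonzero rows.

Every scalar controller is pointed. So is every controller whose columns, and whose rows, are linearly independent over the constants.

**Theorem 2.** *Let $n>4k$, and let $\mathbf K$ be a real controller of order $n$. The following are equivalent.*

1. *$\mathbf K$ is pointed.*
2. *$\mathbf K$ has a minimal realization obeying Dale's law.*
3. *$\mathbf K$ has a realization satisfying $\mathcal S_{4k}$ in which $B\ge0$, state $1$ is inhibitory, and all other states are excitatory.*

Here $|\mathcal S_{4k}|\le kn+16k^2$. Minimal triples with positive $B$ and $C$ form a nonempty open set and give pointed controllers, so $kn$ connections are necessary by Proposition 1. One inhibitory state is also necessary, since $CB$ may have a negative entry.

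We fix the signs in three stages: connections from the hubs to the chain, connections from the chain to the collectors, and the remaining connections. Lemmas 6 and 7 hold for every real minimal triple with $n>4k$.

### B. Positive hub weights

The idea is to choose a hub that almost vanishes at $s=1$.

**Lemma 6.** *There are a window, a subspace $E$, and a regular tuple $h_1,\dots,h_{r-1}\in E\cap P_0$ with the following properties.*

1. *The identification in Definition 5 extends injectively to $P_1$. Moreover, $P_1\cap Y=0$ and $P_0B=0$.*
2. *$\dim E\le3m+q+1$, $EA\subseteq E+Y$, and $E+P_0=X$.*
3. *For every monic $\phi$ of degree at most $d-2$ with all roots in $[-1,0]$, the row $s\Delta^{-1}(\phi)-\Delta^{-1}(s\phi)$ is a combination of the $h_l$ with all coefficients positive.*

*Proof.* *The window.* Use Proposition 2 to identify $X$ with the polynomial rows satisfying $\deg p_i<\nu_i$. The functionals $p\mapsto p_i(\mu)$, with $\mu\in\mathbb R$, span the dual of $X$. Choose at most $q$ of them whose common kernel meets $Y$ trivially. Let $\pi_i$ be the product of the factors $s-\mu$ over the chosen functionals with index $i$.

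Replace $t_i$ by $t_i\pi_i(A)$, put $d_i=\nu_i-2-\deg\pi_i$, and discard the indices with $d_i<1$. Every index, kept or discarded, contributes at most $2+\deg\pi_i$ to $n-d$. Hence $n-d\le2m+q$, and some index is kept. Property 1 follows from the degree bounds and the choice of the $\pi_i$.

*The space $E$.* The space $(s-1)P_{-1}$ comes from the window with rows $t_i(A-I)$ and degrees $d_i-1$. It has codimension $n-d$ in $X$. Lemma 2, applied to that window, gives a space $E$ with property 2 such that $E+(s-1)P_{-1}=X$ and
$$L=\{p\in P_{-1}:(s-1)p\in E\}$$
generates.

The space $E\cap P_0$ also generates. At $\lambda\ne1$, this holds because it contains $(s-1)L$. At $\lambda=1$, it holds because $P_0=(E\cap P_0)+(s-1)P_{-1}$.

*The hubs.* If $r=1$, the tuple is empty and the row in property 3 is zero. Let $r\ge2$. By Lemma 3, there is a regular tuple $\tilde h,h_2,\dots,h_{r-1}$ with $\tilde h\in L$ and $h_l\in E\cap P_0$. Choose $g\in E\cap P_0$ such that $\det(\tilde h;g;h_2;\dots;h_{r-1})$ equals $1$ at $s=1$. Put
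$$h^\epsilon=(s-1)\tilde h+\epsilon g\in E\cap P_0.$$
Define maps from $P_{-1}$ to $\mathbb R[s]_{\le d-1}$ by
$$\Delta_\epsilon(p)=\det(p;h^\epsilon;h_2;\dots;h_{r-1})=\Delta_0(p)+\epsilon\Delta'(p).$$

By part 1 of Lemma 4, $\ker\Delta_0=\mathbb R\tilde h$. By dimension, the image of $\Delta_0$ is then the whole hyperplane $\{\phi:\phi(1)=0\}$. Also, $\Delta'(\tilde h)$ takes the value $1$ at $s=1$. Let $\Pi$ be a projection of $P_{-1}$ onto $\mathbb R\tilde h$. As $\epsilon\to0$,
$$\Delta_\epsilon\circ(\epsilon^{-1}\Pi+I-\Pi)\longrightarrow\Gamma:=\Delta'\Pi+\Delta_0.$$
The map $\Gamma$ is bijective, and $\Pi\Gamma^{-1}(\phi)=\phi(1)\tilde h$. Therefore $\Delta_\epsilon$ is bijective for small $\epsilon>0$, and
$$\epsilon\,\Delta_\epsilon^{-1}(\phi)\longrightarrow\phi(1)\tilde h\tag{2}$$
uniformly for bounded $\phi$.

For such $\epsilon$, the tuple $h^\epsilon,h_2,\dots,h_{r-1}$ is regular. Indeed, a dependence at a finite $\lambda$ would make every $\Delta_\epsilon(p)$ vanish there, and a dependence at $\infty$ would force $\deg\Delta_\epsilon(p)<d-1$. Either contradicts surjectivity.

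Put $h_1=h^\epsilon-h_2-\dots-h_{r-1}$. Replacing $h^\epsilon$ by $h_1$ changes neither regularity nor the determinant. For $\deg\phi\le d-2$, Lemma 4 shows that
$$\epsilon\big(s\Delta_\epsilon^{-1}(\phi)-\Delta_\epsilon^{-1}(s\phi)\big)$$
is a combination of $h_1,\dots,h_{r-1}$. By (2), it tends to $\phi(1)(s-1)\tilde h$. The tuple $h_1,\dots,h_{r-1}$ tends to an independent tuple with sum $(s-1)\tilde h$. So every coefficient tends to $\phi(1)$, uniformly for bounded $\phi$.

The polynomials in property 3 form a bounded set and satisfy $\phi(1)\ge1$. Any sufficiently small $\epsilon>0$ therefore works. ∎

### C. Positive collector weights

Keep the objects of Lemma 6, and let $H$ be the span of the $h_l$.

**Lemma 7.** *There are a splitting with this $H$ and with $\dim F\le4k$, a subspace $Z\supseteq E$, and a nonempty basis $(z_l)$ of $F$ modulo $F^-$, such that:*

1. *$F=Z+ZA+ZA^2$;*
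2. *the sum $\mathbb Rw_N\oplus H\oplus HA\oplus Y$ is direct and lies in $Z$, and the rows $h_lA$ are independent;*
3. *each $w_iA-w_{i+1}$ with $i<N$ has positive coefficients on the $h_l$;*
4. *modulo $F$, each $z_lA$ has positive coefficients on $w_0,\dots,w_{N-1}$.*

*Proof.* Put $G=E+Y+YA+YA^2$. Then $\dim G\le3m+4q+1\le4k-4$, so
$$N:=n-\dim G-4\ge1.$$
We have $G+P_1=X$, and $G$ contains the kernel $H\oplus HA$ of $\Delta$ on $P_1$. With $\Lambda=\Delta(G\cap P_1)$, it follows that
$$X/G\cong\mathbb R[s]_{\le d+1}/\Lambda.$$
Take $\omega$ from Lemma 5. Comparing dimensions gives $N+\deg\omega=d-2$. Define
$$x_i=\Delta^{-1}(s^i\omega)\quad(0\le i\le N+1),\qquad x_{N+2}=x_{N+1}A,\qquad x_{N+3}=x_{N+1}A^2.$$
These $N+4$ rows form a basis of a complement of $G$. By Lemma 6, the rows
$$\theta_i=x_iA-x_{i+1}\in H,\qquad 0\le i\le N,$$
have positive coefficients on the $h_l$.

Put
$$Z=E+Y+\operatorname{span}(x_N,x_{N+1}),\qquad F=G+\operatorname{span}(x_N,\dots,x_{N+3}).$$
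Then $\dim F\le4k$ and
$$Z+ZA=E+Y+YA+\operatorname{span}(x_N,x_{N+1},x_{N+2}).$$
One more multiplication by $A$ gives property 1. Hence $F^-$ contains $Z+ZA$, which has codimension at most $q+1$ in $F$. This proves (S2).

For $f\in F$, write $fA\equiv\sum_{i<N}\rho_i(f)x_i$ modulo $F$. The functionals $\rho_i$ vanish on $F^-$. Moreover $\rho_0\ne0$. Otherwise the hyperplane $F+\operatorname{span}(x_1,\dots,x_{N-1})$ would be $A$-invariant and contain $Y$, contradicting observability. So there is a nonempty basis $(z_l)$ of $F$ modulo $F^-$ with $\rho_0(z_l)=-1$ for every $l$.

For $\sigma>0$, put
$$w_i=x_{i+1}-\sigma x_i\in P_{-1},\qquad 0\le i\le N.$$
For $i<N$ we have
$$w_iA-w_{i+1}=\theta_{i+1}-\sigma\theta_i,\qquad x_i\equiv-\sum_{j=i}^{N-1}\sigma^{i-j-1}w_j\pmod F.$$
Together with $P_0B=0$, these identities give (S1) and (S3). The coefficient of $w_j$ in $z_lA$ is
$$\sigma^{-j-1}\Big(1-\sum_{i=1}^j\sigma^i\rho_i(z_l)\Big).$$
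Thus properties 3 and 4 hold for small $\sigma$.

Finally, the rows $h_l$ and $h_lA$ form a basis of the kernel of $\Delta$ on $P_1$. We also have $\Delta(w_N)=s^N(s-\sigma)\omega\ne0$ and $P_1\cap Y=0$. Since $H+HA\subseteq E+Y$, property 2 follows. ∎

### D. Signs in the core

One large rank-one change of basis fixes all remaining signs.

*Proof of Theorem 2.* Clearly 3 implies 2. For a minimal triple and constant vectors $\beta,\xi$, we have $\mathbf K\beta=0$ exactly when $B\beta=0$, and $\xi\mathbf K=0$ exactly when $\xi C=0$. Under Dale's law, nonzero columns of $B$ cannot cancel in a nonnegative combination, and neither can nonzero rows of $C$. So 2 implies 1.

Assume 1. Gordan's theorem states that finitely many vectors with no nontrivial nonnegative dependence lie in an open half-space. Hence there are a row $a^*$ and a column $v^*$ such that $a^*B$ is positive at each nonzero column of $B$, and $Cv^*$ is negative at each nonzero row of $C$.

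Take the splitting of Lemma 7. Its property 1 gives $Z+ZA\subseteq F^-$ and $F=F^-+F^-A$.

*Choice of a row $a$.* Choose $a\in F^-$ with
$$aA\equiv\textstyle\sum_l z_l\pmod{F^-}.$$
Adding an element of $E$ to $a$ preserves these conditions. Since $E+P_0=X$ and $P_0B=0$, we can thereby arrange that $aB=a^*B$. Note that $aA\in F\setminus F^-$, and therefore $a\in F^-\setminus Z$.

*Choice of a column $v$.* By the last observation and property 2 of Lemma 7, the sum
$$W\oplus\mathbb Rw_N\oplus H\oplus HA\oplus Y\oplus\mathbb Ra\oplus\mathbb RaA$$
is direct. So there is a column $v$ with
$$Wv=0,\quad Hv=0,\quad av=0,\quad Cv=Cv^*,\quad w_Nv=h_lAv=aAv=-1.$$

*Choice of a basis.* The row $a'=a-\sum_l h_l$ lies in $F^-\setminus H$. Let $U$ be a complement of $H$ in $F^-$ that contains $a'$. We have $a'v=0$, while $Uv\ne0$ because $w_N\in F^-$.

Choose $f_1\in U$ with $f_1v=1$. Choose a basis $g_2,\dots,g_\gamma$ of $\{f\in U:fv=0\}$ whose sum is $a'$; here $\gamma\ge2$. Put $f_j=f_1+g_j$ for $j\ge2$. Then
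$$a=-(\gamma-1)f_1+\sum_{j\ge2}f_j+\sum_lh_l.$$
Add multiples of $f_1$ to the $z_l$ so that $z_lv=1$. This preserves property 4 of Lemma 7.

Now express all matrices and vectors in the adapted basis $(f,h,z,w)$. By construction:

- $v$ equals $1$ at the $f$ and $z$ states, and $0$ elsewhere;
- $a$ is negative at $f_1$, equals $1$ at the other $f$ states and at the $h$ states, and is $0$ elsewhere;
- $aA$ equals $1$ at the $z$ states and $0$ at the $w$ states;
- $Av$ equals $-1$ at the $h$ states and at $w_{N-1}$, and $0$ at the other $w$ states.

*The change of basis.* Apply (1) with $T=I+\tau va$, whose inverse is $I-\tau va$. This adds $\tau a\in F^-$ to each $f_j$ and each $z_l$, so the new basis is again adapted. The new realization is
$$A_\tau=A+\tau v(aA)-\tau(Av)a+\tau^2va,$$
$$B_\tau=B+\tau v(aB),\qquad C_\tau=C-\tau(Cv)a.$$
Since $h_lA$ and $w_{N-1}A$ lie in $F^-$, the entries of $A_\tau$ are as follows.

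| Row | Column $j$ of type $f$ or $h$ | Column of type $z$ | Column of type $w$ |
|---|---|---|---|
| $f$ | $\tau^2a_j+O(\tau)$ | $\tau+O(1)$ | $0$ |
| $z$ | $\tau^2a_j+O(\tau)$ | $\tau+O(1)$ | positive |
| $h$ or $w_{N-1}$ | $\tau a_j+O(1)$ | $0$ | $0$ |
| other $w$ | $0$ at $f$, positive at $h$ | $0$ | $0$ or $1$ |

Let $\tau$ be large. The nonzero columns of $B_\tau$ are positive at the $f$ and $z$ states. They vanish at the $h$ and $w$ states, because $P_0B=0$. The nonzero rows of $C_\tau$ have the signs of $a$ at the $f$ and $h$ states. They vanish elsewhere, because $Y\subseteq F^-$.

Thus $B_\tau\ge0$, the state $f_1$ is inhibitory, and all other states are excitatory. Lemma 1 with $\kappa=4k$ completes the proof. ∎

**Remark:** Some lower bound on $n$ is needed in Theorem 2. Every minimal realization of $(s+1)^{-1}I_n$ has $A=-I$, so none of its states is excitatory.

**Remark:** Rate models often take $A=-I+M$, with a fixed leak and with Dale's law imposed on $M$. Applying Theorem 2 to $\mathbf K(s-1)$ gives the same conclusion for $(M,B,C)$.

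## V. Requirements that increase the number of connections

By Theorems 1 and 2, neither universality nor Dale's law changes the leading term $kn$. We now turn to requirements that do.

### A. Feedforward wiring and dense inputs and outputs

**Theorem 3.** *Let $m,q\ge2$, and let $\mathcal S$ be universal. If $\mathcal B$ and $\mathcal C$ are full, or if $\mathcal A$ is triangular, then $|\mathcal S|\ge(k+1)n-1$. Over $\mathbb C$, the support with bidiagonal $\mathcal A$ and full $\mathcal B,\mathcal C$ attains this bound.*

*Proof.* Every companion matrix occurs in a minimal triple. In particular, $\mathcal A$ admits a matrix similar to a single Jordan block, so its graph is weakly connected. Also, the characteristic polynomial map on matrices satisfying $\mathcal A$ is onto. Its derivative therefore has rank $n$ at some point where all allowed entries are nonzero. The kernel of this derivative contains the commutators with diagonal matrices, which form a space of dimension $n-1$. Hence $|\mathcal A|\ge2n-1$. This settles the case of full $\mathcal B$ and $\mathcal C$.

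Let $\mathcal A$ be upper triangular, and fix a position $(i,j)$ of $\mathcal B$. Take a minimal triple in which $A$ is nilpotent, some column $b$ of $B$ other than the $j$-th is cyclic, and the $j$-th column is $A^{n-i}b$. In a realization satisfying $\mathcal S$, the matrix $A$ is strictly upper triangular and $A^{n-1}b\ne0$. So $b_n$ and all superdiagonal entries are nonzero, and $(A^{n-i}b)_i\ne0$. Thus $\mathcal B$ is full, and dually so is $\mathcal C$.

The last claim follows from the Jordan form. ∎

### B. Tunability at every controller

**Definition 8.** A minimal realization satisfying $\mathcal S$ is *tunable* if the triples satisfying $\mathcal S$, together with the triples
$$(\Theta A-A\Theta,\ \Theta B,\ -C\Theta),\qquad\Theta\in\mathbb F^{n\times n},$$
span the space of all triples.

By the implicit function theorem, all nearby controllers of order $n$ are then obtained by small, smooth changes of the allowed weights.

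**Theorem 4.** *Let $m_0=\min(m,q)$ satisfy $2\le m_0\le n$. The least size of a support on which every controller of order $n$ has a tunable realization lies between*
$$(k+m_0)n-m_0^2\quad\text{and}\quad(k+m_0)n+O(m_0^2\log^2n).$$

*Proof.* *Lower bound.* Since $m\ge2$, there is a controller of order $n$ whose $j$-th column is zero. In each of its minimal realizations, the $j$-th column of $\Theta B$ vanishes for all $\Theta$. So the $j$-th column of $\mathcal B$ is full. Hence $\mathcal B$ is full, and dually so is $\mathcal C$.

Next take $\operatorname{diag}(s^{-\nu_1},\dots,s^{-\nu_{m_0}})$, padded with zeros, where $\sum_i\nu_i=n$ and every $\nu_i\ge\lfloor n/m_0\rfloor$. In a tunable realization, $A$ is nilpotent with $m_0$ Jordan blocks. The commutators $\Theta A-A\Theta$ form a space of codimension
$$\sum_{i,j}\min(\nu_i,\nu_j)\ge m_0(n-m_0+1).$$
The graph of $A$ has at most $m_0$ weak components. Diagonal matrices $\Theta$ therefore give at least $n-m_0$ independent commutators that satisfy $\mathcal A$. Tunability forces
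$$|\mathcal A|\ge m_0(n-m_0+1)+(n-m_0)=(m_0+1)n-m_0^2.$$

*Upper bound.* By duality, assume $m_0=m$. Take $\mathcal B$ and $\mathcal C$ full. In the basis of Proposition 2, the states form at most $m$ directed paths. The first state of each path, its *root*, has arbitrary rows in $A$ and $B$. Every other state is fed only by its predecessor. By cutting paths, we may assume that there are exactly $m$.

Let $\mathcal A$ have $m$ full rows for the roots. Divide the other states into fixed directed segments by the following rule: when $R$ states remain, the next segment takes $\lceil R/m\rceil$ of them. This produces $g\le1+m\ln n$ segments. Allow the first state of each segment to be fed by every root and by the last state of every segment. Then
$$|\mathcal A|\le(m+1)n+g(g+m).$$
Among $m$ nonnegative integers with sum $R$, one is at least $\lceil R/m\rceil$. By induction, paths of any prescribed lengths can therefore be assembled from whole segments. So every controller has a realization on this support in which $B$ vanishes outside the roots.

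To check tunability, suppose that $\operatorname{tr}(M\,\cdot\,)$ vanishes on all commutators with $A$ and on all matrices satisfying $\mathcal A$. The first condition gives $MA=AM$. The second applies to $BQ$ for every $Q\in\mathbb F^{m\times n}$, and gives $MB=0$. Controllability then yields $M=0$. ∎

## VI. Example

Let $m=q=2$. Theorem 1 gives a universal support with at most $5n+36$ connections. The lower bound is $5n$, and the complex Jordan support has $6n-1$.

To see how one wiring accommodates different controllability indices, take
$$\mathbf K=\operatorname{diag}(s^{-\nu_1},s^{-\nu_2}),\qquad\nu_1\ge3,\quad\nu_2\ge2,\quad n=\nu_1+\nu_2\ge7.$$
Here $X$ consists of pairs $(p_1,p_2)$ with $\deg p_i<\nu_i$, and $A$ multiplies the $i$-th entry by $s$ modulo $s^{\nu_i}$. The rows of $C$ are $c_1=(1,0)$ and $c_2=(0,1)$.

Put $\psi=1+s+\dots+s^{\nu_1-1}$, and take the hub $h=(\psi,1)$. It is regular, and
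$$\Delta(p)=p_1-p_2\psi,\qquad hA=h-c_1-c_2+c_2A.$$
For $G=\operatorname{span}(h,c_1,c_2,c_2A)$ we get $\Delta(G)=\operatorname{span}(1,\psi,s^{\nu_1})$. This space contains no nonzero multiple of $\omega=s^2(s-1)$.

Defining the $w_i$ as in the proof of Theorem 1 gives a splitting with $N=n-5$ and a core of five states. Division by $\psi$ shows that $w_iA=w_{i+1}+\alpha_ih$ for $0\le i\le N-2$, where
$$\alpha_i=\begin{cases}1,&\nu_1\text{ divides }i+3\text{ or }i+5,\\-2,&\nu_1\text{ divides }i+4,\\0,&\text{otherwise.}\end{cases}$$
In the controller form, $\nu_1$ determines the wiring. Here it appears as the period of the hub weights on a fixed wiring.

## VII. Conclusions and future work

For fixed $m$ and $q$, realizing every controller of order $n$ takes $(m+q+1)n+O(1)$ connections. For $n>4k$, the same count suffices for all pointed real controllers under Dale's law, with one inhibitory state. When $m,q\ge2$, feedforward wiring and tunability at every controller each increase the leading term.

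We have not determined the optimal additive term. In particular, we do not know whether exactly $kn$ connections suffice for $m,q\ge2$ and large $n$. The proof of Theorem 2 also uses large weights that nearly cancel, and it gives no bound on their size or on the sensitivity of the realization. The number of connections needed under such bounds remains open.

## References

[1] Y. Du and J. S. Li, "Connectivity-constrained linear system realization: Feasibility and realizable sets," arXiv:2611.26811, 2026.

[2] Y. Du and J. S. Li, "Realizations of linear systems with prescribed sparsity patterns," arXiv:2603.28754, 2026.

[3] D. G. Luenberger, "Canonical forms for linear multivariable systems," *IEEE Trans. Autom. Control*, vol. 12, 1967.

[4] M. Hazewinkel, "Moduli and canonical forms for linear dynamical systems II: The topological case," *Math. Systems Theory*, vol. 10, 1977.

[5] T. McKelvey and A. Helmersson, "State-space parametrizations of multivariable linear systems using tridiagonal matrix forms," in *Proc. 35th IEEE Conf. Decision and Control*, 1996.

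[6] T. Britz, J. J. McDonald, D. D. Olesky, and P. van den Driessche, "Minimal spectrally arbitrary sign patterns," *SIAM J. Matrix Anal. Appl.*, vol. 26, 2004.

[7] Y. Shitov, "A counterexample on spectra of zero patterns," arXiv:1612.01783, 2016.

[8] C. Parisien, C. H. Anderson, and C. Eliasmith, "Solving the problem of negative synaptic weights in cortical models," *Neural Computation*, vol. 20, 2008.

[9] L. Benvenuti, L. Farina, and B. D. O. Anderson, "Filtering through combination of positive filters," *IEEE Trans. Circuits Syst. I*, vol. 46, 1999.

[10] C. Martin and R. Hermann, "Applications of algebraic geometry to systems theory: The McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants," *SIAM J. Control Optim.*, vol. 16, 1978.

[11] A. Ruhe, "Rational Krylov sequence methods for eigenvalue computation," *Linear Algebra Appl.*, vol. 58, 1984.

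[12] M. F. Atiyah, "Vector bundles over an elliptic curve," *Proc. London Math. Soc.*, vol. 7, 1957.

[13] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[14] B. K. Murphy and K. D. Miller, "Balanced amplification: A new mechanism of selective amplification of neural activity patterns," *Neuron*, vol. 61, 2009.

[15] N. Meshkat and S. Sullivant, "Identifiable reparametrizations of linear compartment models," *J. Symbolic Comput.*, vol. 63, 2014.
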